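# POLYHEDRAL UNION AND RATIONAL MIXED-INTEGER MODELS BY ENDPOINT SUBSTITUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meyer, Thakkar and Hallman proved that a function $f:\mathbb R^n\to(-\infty,+\infty]$ has a polyhedral union minimization model exactly when it is the minimum of finitely many affine functions with polyhedral domains. A short proof is given that uses no theorem on linear programming or on the structure of polyhedra. It needs only the minimization of an affine function on an interval. The same step gives their necessary condition for a function of one variable, eventually affine with rational slope, to have a rational mixed-integer model.

## 1. Introduction

The aim of this note is to prove, directly from the definitions, the characterization of polyhedral union minimization models due to Meyer, Thakkar and Hallman [8, Theorem 4.1]. A purchasing problem shows the method. A buyer needs $x\ge0$ units of an item and will use one supplier. A retailer charges 3 per unit, while a wholesaler charges 1 per unit but accepts no order below 6 units. The cost is

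$$
f(x)=\min\{3x,\ h(x)\},\qquad h(x)=\min_t\,\{t\mid t\ge x,\ t\ge6\}. \tag{1.1}
$$

The best order $t$ is an endpoint of its feasible interval, so it is $x$ or $6$. There is no need to decide which. We substitute each candidate into the objective *and into the constraints*. The first gives the function $x$ on the domain $x\ge6$, and the second gives the function $6$ on the domain $x\le6$. If each is assigned the value $+\infty$ off its domain, then $h$ is their minimum. Repeating this step, once for each variable, proves the harder half of the characterization.

The proof in [8] quotes two theorems. One direction uses the piecewise-affine structure of the value function of a parametric linear program. The other uses the generation of a polyhedron by finitely many points and rays. The shortest alternative known to me for the first direction has three stages:

1. Project each polyhedral piece of the epigraph by Fourier–Motzkin elimination.
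2. Read the result as a maximum of affine functions on a polyhedron.
3. Subdivide that polyhedron to turn the maximum into a minimum.

Finkel and Leroux [2] also use Fourier–Motzkin elimination in their recent proof of a related result on functions definable in real linear arithmetic. Endpoint substitution replaces all three stages by one identity, (2.3) below, whose right side already has the required form. It is in this sense, with all supporting results counted, that the present proof is simpler.

The substitution device is not new. It is the test-point method of quantifier elimination, as developed by Loos and Weispfenning [6]. Weispfenning applied it to parametric optimization [10], and the back-substitution in Corollary 2.2 is described in [5]. The contribution here is to use this method, applied directly to functions, to prove both necessity theorems of [8].

Section 2 contains the substitution lemma. Section 3 treats rational mixed-integer models for functions of one variable that are eventually affine with rational slope. Section 4 proves the main theorem and depends only on Lemma 2.1. Section 5 compares the proofs. Results 3.1–3.3 and 4.1 are numbered as in the report version of [8].

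## 2. Minimization Models and Endpoint Substitution

Following [8], the problem

$$
\min_y\ g(y)\quad\text{s.t.}\quad y\in Y\cap H(x) \tag{2.1}
$$

is a *minimization model* for $f$ on $S\subseteq\mathbb R^n$ if its optimal value is $f(x)$ for each $x\in S$. Infeasible problems have value $+\infty$, unbounded problems have value $-\infty$, and finite values are required to be attained.

A *polyhedron* is the solution set, possibly empty, of finitely many weak linear inequalities. A function is *extended affine* if it is affine on a polyhedron, called its domain, and equals $+\infty$ elsewhere. Substituting affine expressions for the variables of such a function gives another extended affine function, because its formula stays affine and its inequalities stay linear.

Let $G(w,t)$ be extended affine, with $t$ a scalar, and let its domain be given by

$$
a_iw+\gamma_it\le e_i\qquad(i=1,\dots,k).
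$$

Put $I=\{0\}\cup\{i\mid\gamma_i\ne0\}$, and define the affine functions

$$
\tau_0(w)=0,\qquad \tau_i(w)=(e_i-a_iw)/\gamma_i\quad(\gamma_i\neq0). \tag{2.2}
$$

**Lemma 2.1.** *For every $w$ such that $G(w,\cdot)$ is bounded below,*

$$
\inf_t G(w,t)=\min_{i\in I}G(w,\tau_i(w)). \tag{2.3}
$$

**Proof.** The set $J=\{t\mid G(w,t)<+\infty\}$ is a closed interval. If it is empty, both sides are $+\infty$. If $J=\mathbb R$, then $G(w,\cdot)$ is affine and bounded below, hence constant, and $\tau_0(w)$ is a minimizer. Otherwise $G(w,\cdot)$, being affine and bounded below on $J$, attains its minimum at a finite endpoint of $J$. Each such endpoint is one of the $\tau_i(w)$. ∎

The following consequence is needed only in section 3.

**Corollary 2.2.** *Let $P\subseteq\mathbb R^n\times\mathbb R^p$ be a polyhedron defined by inequalities with rational coefficients and arbitrary real constant terms. There are finitely many affine maps $\varphi:\mathbb R^n\to\mathbb R^p$, with rational linear parts, such that whenever $(x,y)\in P$, one of them satisfies $(x,\varphi(x))\in P$.*

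**Proof.** Use induction on $p$, the case $p=0$ being trivial. Write $y=(y',t)$, and apply Lemma 2.1 to the function that is $0$ on $P$ and $+\infty$ elsewhere. It shows that if $(x,y',t)\in P$, then $(x,y')$ belongs to one of the polyhedra

$$
P_i=\{(x,y')\mid (x,y',\tau_i(x,y'))\in P\}.
$$

By (2.2), $\tau_i$ has a rational linear part, so the induction hypothesis applies to $P_i$. For each $i$ and each map $\psi$ supplied for $P_i$, take $\varphi(x)=(\psi(x),\tau_i(x,\psi(x)))$. ∎

## 3. Rational MIMM's

A *mixed-integer minimization model* (MIMM) has the form

$$
\begin{aligned}
\min_{z,u,v}\quad&z\\
\text{s.t.}\quad&A_0z+A_1u+A_2v=b-A_3x,\\
&u\ge0,\quad v\ge0,\quad u\text{ integer},
\end{aligned}\tag{3.1}
$$

where $z$ is a scalar and $u,v$ are vectors. It is *rational* if $A_0,\dots,A_3$ are rational. As in [8], $b$ may be any real vector. We write $f\in\mathcal M_R(S)$ if $f$ has a rational MIMM on $S$. Throughout this section $x$ is a scalar.

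The next theorem is stated in [8] with a reference to [7] for its proof, and [8] notes that it also follows from work of Jeroslow [3]. Translation along an integral recession direction is a standard argument, found for instance in the theory of Jeroslow and Lowe [4]. Here Corollary 2.2 supplies the direction.

**Theorem 3.1.** *Let $[M,+\infty)\subseteq S\subseteq\mathbb R$, and let $\theta\in\mathcal M_R(S)$. If $\theta(x)=cx+d$ for all $x\ge M$, with $c$ rational, then $\theta(x)\ge cx+d$ for all $x\in S$.*

**Proof.** Take a rational model (3.1) for $\theta$. Drop integrality and add the constraint $z\le cx+d+1$. This defines a polyhedron $P$ in the variables $(x,z,u,v)$, which has a point over every $x\ge M$. Corollary 2.2 gives only finitely many maps, so one of them satisfies $(x,\varphi(x))\in P$ for arbitrarily large $x$. Write it as $\varphi(x)=y^0+xq$, with $q=(q_z,q_u,q_v)$ rational. Dividing the constraints by these $x$ and passing to the limit gives

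$$
A_0q_z+A_1q_u+A_2q_v=-A_3,\qquad q_u\ge0,\qquad q_v\ge0,\qquad q_z\le c.
$$

Now let $(z,u,v)$ be feasible for (3.1) at $\bar x\in S$. Choose a positive integer $k$ such that $kq_u$ is integral and $\bar x+k\ge M$. Then $(z,u,v)+kq$ is feasible for (3.1) at $\bar x+k$, so

$$
c(\bar x+k)+d\le z+kq_z\le z+kc.
$$

Thus every feasible $z$ is at least $c\bar x+d$. ∎

The construction for the converse, and its verification, are those of [8] with one change. A free constant $L$ replaces $\beta$ as the coefficient of the integer variable. This removes the hypotheses in [8] that $\alpha\ge0$ and, in the corollary, that $\beta$ is a positive rational.

**Theorem 3.2.** *Let $\alpha\le\beta$ be real, and let (2.1) be a model for $f$ on $[\alpha,\beta]$. Suppose that $f(x)\ge cx+d$ on $[\alpha,\beta)$ and $f(x)=cx+d$ on $[\beta,+\infty)$. For any $L>0$ with $L\ge\beta-\alpha$, the following is a model for $f$ on $[\alpha,+\infty)$:*

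$$
\begin{aligned}
\min_{y,s,t,u}\quad&g(y)+ct\\
\text{s.t.}\quad&y\in Y\cap H(s),\quad x=s+t,\quad\alpha\le s\le\beta,\\
&0\le t\le Lu\le x-\beta+L,\quad u\text{ integer}.
\end{aligned}\tag{3.2}
$$

**Proof.** If $\alpha\le x<\beta$, then $0\le x-\beta+L<L$. The last line of (3.2) therefore says exactly that $u=t=0$, and the problem reduces to (2.1).

If $x\ge\beta$, every feasible point costs at least $f(s)+ct\ge cx+d$. To obtain equality, take $s=\beta$ and $t=x-\beta$, let $y$ be optimal for (2.1) at $\beta$, and let $Lu$ be a multiple of $L$ in $[t,t+L]$. ∎

**Corollary 3.3.** *Let $\alpha\le\beta$ be real and $c$ rational. Suppose that $f\in\mathcal M_R([\alpha,\beta])$ and that $f(x)=cx+d$ for $x\ge\beta$. Then $f\in\mathcal M_R([\alpha,+\infty))$ if and only if $f(x)\ge cx+d$ on $[\alpha,\beta)$.*

**Proof.** Necessity is Theorem 3.1. For sufficiency, insert the given rational model into (3.2), with $L$ an integer. All variables then have rational coefficients, since $\alpha$ and $\beta$ occur only in constant terms. Naming the objective $z$, adding slacks and splitting the other free variables gives the form (3.1). ∎

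For example, on $[0,6]$ the function (1.1) has the rational model

$$
\min\{z\mid z\ge6u,\ z\ge3x-12u,\ u\in\{0,1\}\}.
$$

It satisfies $f(x)\ge x$ there and equals $x$ for $x\ge6$, so it has a rational MIMM on $[0,+\infty)$. If the wholesaler adds a delivery fee of 1, the tail becomes $x+1$ while $f(0)$ remains $0$. Theorem 3.1 then excludes a rational MIMM. Both functions have models of the next kind.

## 4. Polyhedral Union Minimization Models

A *polyhedral union minimization model* (PUMM) has the form

$$
\begin{aligned}
\min_{z,u,v}\quad&z\\
\text{s.t.}\quad&A_0z+A_1u+A_2v=b-A_3x,\\
&u\in T_1\cup\dots\cup T_N,\quad v\ge0,
\end{aligned}\tag{4.1}
$$

where $x\in\mathbb R^n$ and the $T_j$ are polyhedra. All data are real, and the $T_j$ may be unbounded or contain lines.

**Theorem 4.1.** *A function $f:\mathbb R^n\to(-\infty,+\infty]$ has a PUMM on $\mathbb R^n$ if and only if it is the minimum of finitely many extended affine functions.*

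**Proof.** Suppose that (4.1) is a model for $f$, and write $y=(z,u,v)$. Let $G_j(x,y)$ equal $z$ if the constraints hold with $u\in T_j$, and $+\infty$ otherwise. Then

$$
f(x)=\min_j\ \inf_y\ G_j(x,y), \tag{4.2}
$$

with finitely many extended affine functions $G_j$.

Given any representation of this kind, write $y=(y',t)$ with $t$ a scalar. Since $G_j(x,y',t)\ge f(x)>-\infty$, Lemma 2.1 applies to each $G_j$ at every $w=(x,y')$. Writing $\tau_{ji}$ for the functions (2.2) belonging to $G_j$, we obtain

$$
f(x)=\min_{j,i}\ \inf_{y'}\ G_j\bigl(x,y',\tau_{ji}(x,y')\bigr).
$$

This is again a representation of the kind (4.2), with one variable fewer. Repeat until no component of $y$ remains. Then $f$ is a finite minimum of extended affine functions of $x$.

Conversely, let $f=\min_jg_j$, where $g_j$ is extended affine with domain $D_j$. Its graph $T_j=\{(\xi,g_j(\xi))\mid\xi\in D_j\}$ is a polyhedron. In the PUMM

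$$
\min\{z\mid u=(x,z),\ u\in T_1\cup\dots\cup T_N\},
$$

the feasible values of $z$ are exactly the finite numbers among the $g_j(x)$. Its optimal value is therefore $f(x)$. ∎

The longer construction in [8] also shows that the special ordered sets of Beale and Tomlin [1] suffice for every PUMM. This conclusion can be obtained without generating points or rays. We use the familiar slack-variable form of an indicator constraint (see, for example, [9]). Let $S_1(2)=\{(\lambda,s)\in\mathbb R^2\mid\lambda s=0\}$ be the special ordered set of type 1 in two variables.

**Corollary 4.2.** *A function with the PUMM (4.1) has a model with a linear objective, linear constraints, and $N$ constraints of the form $(\lambda_j,s_j)\in S_1(2)$.*

**Proof.** Write $T_j=\{u\mid C_ju\le r_j\}$, and let $\mathbf 1$ denote a vector of ones. Replace the union constraint by

$$
\sum_{j=1}^N\lambda_j=1,\qquad C_ju\le r_j+s_j\mathbf 1,\qquad(\lambda_j,s_j)\in S_1(2)\quad(j=1,\dots,N).
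$$

These conditions force some $\lambda_j\ne0$, hence $s_j=0$ and $u\in T_j$. Conversely, if $u\in T_j$, take $(\lambda_j,s_j)=(1,0)$. For $i\ne j$, take $\lambda_i=0$ and $s_i$ sufficiently large. ∎

Sets of type 2 serve equally well, because $\lambda s=0$ holds exactly when the nonzero entries of $(\lambda,0,s)$ are confined to two adjacent positions.

Finally, [8] remarks that Theorem 4.1 extends to $f:\mathbb R^n\to[-\infty,+\infty]$ if an extended affine function is also allowed to be identically $-\infty$ on its domain. The same proof gives this extension. For a function of the new kind, (2.3) always holds, since a nonempty interval $J$ contains some $\tau_i(w)$.

For an ordinary $G$, let $\gamma$ be the coefficient of $t$ in its formula. Suppose that $\gamma>0$ and no $\gamma_i$ is negative, or that $\gamma<0$ and no $\gamma_i$ is positive. Then $\inf_tG(w,t)=-\infty$ whenever $J$ is nonempty. We may therefore replace $G$ by $-\infty$ on its domain without changing this infimum. In every other case $G(w,\cdot)$ is bounded below for all $w$, and Lemma 2.1 applies. Thus each elimination step goes through. In the converse, take $T_j=D_j\times\mathbb R$ for each piece with value $-\infty$.

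## 5. Summary

The characterization of PUMM's follows from repeated use of the identity (2.3) and from the fact that the graph of an extended affine function is a polyhedron. Keeping track of rationality in the same identity gives the necessary condition of Theorem 3.1. Table 1 lists what each argument requires. I have not seen the report [7], and make no comparison with the proof given there.

| Result | Argument in [8] | Argument here |
|---|---|---|
| Theorem 4.1, necessity | Structure theorem for parametric linear programs | Lemma 2.1, repeated |
| Theorem 4.1, sufficiency | Generating points and rays of each domain | Union of the graphs |
| Reduction to special ordered sets | The same points and rays | Two new variables per polyhedron |
| Values equal to $-\infty$ | Indicated without details | A sign test in the elimination step |
| Theorem 3.1 | Referred to [7] | Corollary 2.2 and one translation |
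| Corollary 3.3, sufficiency | Explicit model, for $\alpha\ge0$ and $\beta$ a positive rational | The same model with a free constant, for real $\alpha\le\beta$ |

*Table 1: Ingredients of the Proofs*
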